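# Monotone Mean Field Games with Regime Switching and Law-Dependent Volatility: Rigidity and Flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean field games modulated by a finite-state Markov chain, in which the volatility may depend on the conditional law of the population. On the torus, with smooth uniformly elliptic coefficients, quadratic control cost and a drift independent of the law, we prove that Lasry–Lions monotonicity guarantees uniqueness for all chains if and only if the diffusion matrix is independent of the law.

Our main theorem goes further. Suppose that the initial regime is never re-entered and that its diffusion matrix is nowhere locally constant in the law. Then, on any horizon, any finite family of continuous curves of measures issuing from the initial law is uniformly approximated, up to the first switch, by distinct equilibria of a single game with smooth monotone costs.

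For a class of scalar volatilities and the uniform initial law, we obtain non-uniqueness under every generator. On $\mathbb R^d$, for every Lipschitz volatility with law-dependent diffusion matrix, we construct a one-regime game with time-dependent control cost that has two equilibria, although its terminal cost is both Lasry–Lions and displacement monotone.

## 1. Introduction

Mean field games describe the equilibria of large populations of small agents [13, 16]. On long horizons, uniqueness is usually derived from monotonicity of the costs, either in the sense of Lasry and Lions [16] or in the displacement sense [3, 11]. The Lasry–Lions argument allows a common noise [10] and places no bound on the size of the costs. It does require that the population stay out of the dynamics.

Wang and Chakraborty [23] study games whose common noise is a Markov chain and whose volatility $\sigma(t,x,\mu,i)$ depends on the conditional law $\mu$. Using [22], they obtain unique solvability from convexity and monotonicity assumptions, together with inequalities restricting the Lipschitz constants of the data. Their model raises the following question.

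*Is there any law-dependent volatility for which monotonicity of the costs is enough?*

One might hope so when the dependence is weak, when the horizon is short, or when volatility increases with crowding and so resembles a congestion cost.

The closest positive results impose further conditions. Bensoussan, Huang, Tang and Yam [6] allow a law-dependent diffusion under their $\beta$-monotonicity condition. Bayraktar and Horikawa [5] assume monotonicity of the whole forward-backward system. Mou, Zhang and Zhou prove global well-posedness with volatility control for separable Hamiltonians [17], and local well-posedness for general master equations [18].

On the negative side, Bardi and Fischer [4] construct multiple equilibria for non-monotone costs. Graber and Mészáros [12] do so for monotone costs in games without noise. For a volatility of one's own choosing, failure is easy to arrange, because Itô's formula and a quadratic cost turn the diffusion matrix into a running coupling. We know of no earlier result that treats a given, arbitrary volatility.

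We answer the question in the negative, and show that monotonicity then says almost nothing about the equilibria.

**Rigidity and flexibility.** We work on the torus with smooth uniformly elliptic coefficients and control cost $\frac12|\alpha|^2$.

*(i)* Two equilibria of a monotone game that generate the same drift and diffusion coefficients coincide (Proposition 2.3). This is the classical argument.

*(ii)* Suppose that the initial regime is not re-entered and that its diffusion matrix is nowhere locally constant in the law. Fix any horizon, any initial law, and any smooth costs paid until the first switch. Prescribe finitely many continuous curves of measures starting from the initial law. Then we can add a running cost with a convex potential so that the game has an equilibrium close to each curve until the first switch (Theorem 3.6).

*(iii)* Any law dependence of the diffusion matrix permits arbitrarily many equilibria. For law-independent drifts, this gives a necessary and sufficient condition for uniqueness (Corollary 3.7).

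**Recurrent regimes.** Let the volatility be a scalar function of the law, scaled by the regime, with nonzero derivative at the uniform law. With zero drift and the uniform initial law, we obtain two equilibria for every generator and horizon (Theorem 4.1).

**Convex costs.** On $\mathbb R^d$, every Lipschitz volatility with law-dependent diffusion matrix admits a one-regime counterexample whose terminal cost is convex and monotone in both senses (Theorem 5.1). Here we also choose the horizon, the initial law and a time-dependent control cost.

The costs we construct are large. Our results therefore do not contradict theorems, such as that of [23], whose hypotheses limit the size of the costs.

The main proof adds a small, rapidly oscillating perturbation to prescribed densities. This use of corrugations goes back to Nash [19]. We also use the convex interpolation of Afriat [2] and Rockafellar [21], penalization of the planning problem as in [1], and Nelson's decomposition of the drift [20].

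*Structure and organization of the paper.* Section 2 describes the game and proves rigidity. Section 3 proves the main theorem. Section 4 treats arbitrary generators, and Section 5 treats convex costs.

**Notation 1.1.**

- **(N1)** The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries normalized Lebesgue measure. Its probability measures form the space $\mathcal P$, with distance $W_2$. We identify measures with their densities. Since $W_2^2$ is jointly convex, balls in $\mathcal P$ are convex.
- **(N2)** A function of $(t,x,\mu)$ is *smooth* if its linear functional derivatives of all orders exist [8], and if it and they are jointly continuous together with all their time and space derivatives.
- **(N3)** Let $\kappa$ be the heat kernel at time one. Set
$$K(x,\mu)=\int\kappa(x-y)\,\mu(dy),\qquad \langle\mu,\nu\rangle_\kappa=\int K(\cdot,\mu)\,d\nu.$$
The associated norm metrizes $\mathcal P$, and $\|\mu-\nu\|_\kappa\le CW_2(\mu,\nu)$.

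## 2. Regime Switching Mean Field Game

### 2.1. Mean field game problem

Let $I$ be a Markov chain on a finite set, with generator $Q=(q_{ij})$ and $I_0=i_0$. A *flow* is a continuous $\mathcal P$-valued process $\mu$ that is an adapted functional of $I$. Given a flow, a player controls

$$dX_t=\big(b(X_t,\mu_t,I_t)+\alpha_t\big)dt+\sigma(X_t,\mu_t,I_t)\,dW_t,\qquad X_0\sim m_0,$$

and minimizes

$$J^\mu(\alpha)=\mathbb E\Big[\int_0^T\Big(\tfrac12|\alpha_t|^2+F(t,X_t,\mu_t,I_t)\Big)dt+G(X_T,\mu_T,I_T)\Big].$$

A control is a square integrable progressive process. It may be defined on any filtered space on which $I$ is a Markov chain with generator $Q$ and $W$ is a Brownian motion. The problem depends on $\sigma$ only through $a=\sigma\sigma^\top$.

**Definition 2.1.** A flow $\mu$ is an *equilibrium* if some minimizer of $J^\mu$ satisfies $\mathcal L(X_t\mid\mathcal F^I_t)=\mu_t$ for all $t$.

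The equilibria of Sections 3 and 4 come from Lipschitz feedback controls, so they can be realized on any given probability space.

### 2.2. Assumptions

The following is in force in Sections 2–4.

**Hypothesis 2.2.** In each regime, $b$ and $\sigma$ are smooth and $a$ is uniformly positive definite.

A cost $F$ is *monotone* if, for all $t,i,\mu,\nu$,

$$\int\big(F(t,x,\mu,i)-F(t,x,\nu,i)\big)(\mu-\nu)(dx)\ge0.$$

It *has a convex potential* if it is the linear functional derivative of a function convex in $\mu$. This implies monotonicity. For example, $K$ has the convex potential $\frac12\|\mu\|_\kappa^2$. The same terms apply to $G$.

### 2.3. Rigidity

**Proposition 2.3.** *Let $F,G$ be smooth and monotone, and let $\mu,\mu'$ be equilibria. If $(a,b)(\cdot,\mu_t,I_t)=(a,b)(\cdot,\mu'_t,I_t)$ for almost every $(t,\omega)$, then $\mu=\mu'$.*

*Proof.* Let $\alpha,\alpha'$ be the equilibrium controls. Both flows give the same state equation, so monotonicity yields

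$$J^\mu(\alpha')-J^\mu(\alpha)+J^{\mu'}(\alpha)-J^{\mu'}(\alpha')\le0.$$

Hence $\alpha'$ is also optimal for $\mu$. So is the control $\beta$ that chooses between $\alpha$ and $\alpha'$ by an initial fair coin.

Let $\hat\beta$ be the optional projection of $\beta$ on the filtration of $(I,X)$. The same state $X$ is driven by $\hat\beta$ and the innovation Brownian motion, and the cost falls by $\frac12\mathbb E\int|\beta-\hat\beta|^2dt$. Thus $\beta=\hat\beta$.

It follows that $\alpha$ and $\alpha'$ are the same nonanticipative functional of $(I,X)$. By Girsanov's theorem, the resulting equation has at most one solution in law with square integrable control. The laws of $(I,X)$ therefore agree, and so do the flows. ∎

## 3. Flexibility of Equilibria

In this section we assume that the initial regime is not re-entered:

$$q_{ji_0}=0\quad\text{for all }j\ne i_0.\tag{3.1}$$

Any chain can be put in this form by starting it from a separate copy of its initial state. This preserves the dynamics and the filtration, but lets the costs depend on whether a switch has occurred.

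All costs will vanish outside $i_0$. We omit $i_0$ from the notation and put $q=-q_{i_0i_0}$.

### 3.1. Strategy of proof

For a curve of measures $m$ and a function $u(t,x)$, define

$$\mathcal J[m,u]=\tfrac12\operatorname{div}\big(a(\cdot,m_t)m\big)-b(\cdot,m_t)m+m\nabla u,$$

$$\mathcal H[m,u]=-\partial_tu-\tfrac12a(\cdot,m_t):\nabla^2u-b(\cdot,m_t)\cdot\nabla u+\tfrac12|\nabla u|^2+qu.$$

Write $\equiv$ for equality up to a term independent of $x$. The system describing the game before the first switch is

$$\partial_tm=\operatorname{div}\mathcal J[m,u],\qquad \mathcal H[m,u]\equiv F(t,\cdot,m_t),\qquad u(T)\equiv G(\cdot,m_T).\tag{3.2}$$

**Lemma 3.1.** *Let $u\in C^{1,2}$ and a continuous curve $m$ starting at $m_0$ solve (3.2), the first equation holding in distributions. Then there is an equilibrium equal to $m$ until the first switch.*

*Proof.* After the switch, continue with the uncontrolled McKean–Vlasov equation along the path of $I$. Call the resulting flow $\mu$. Itô's formula for $u(t,X_t)\mathbf 1_{\{I_t=i_0\}}$ gives

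$$J^\mu(\alpha)=\text{const}+\tfrac12\mathbb E\int_0^T\big|\alpha_t+\nabla u(t,X_t)\mathbf 1_{\{I_t=i_0\}}\big|^2dt.$$

The optimal feedback reproduces $\mu$, by uniqueness for the linear Fokker–Planck equation. ∎

If $m$ is a smooth curve of positive probability densities, the first equation in (3.2) is elliptic in $u$. Let $u[m]$ be its unique solution with zero mean, and set

$$f[m]=\mathcal H[m,u[m]].$$

Every such curve thus determines the running cost that supports it. The difficulty is to find one monotone $F$ that takes the required values on several curves.

We will move the populations along very short arcs that already solve a monotone game, and hold them nearly still in between. While they rest, we add the same oscillation to all their value functions. A population with lower volatility concentrates more in the troughs. This gives a gain in the monotonicity inequalities that can be made as large as needed.

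### 3.2. Convex interpolation

Call an $n\times n$ matrix $M$ *dominant* if there are numbers $c_1,\dots,c_n$ such that

$$M_{kk}+c_k>M_{lk}+c_l\qquad\text{for all }l\ne k.\tag{3.3}$$

Dominant matrices form an open convex cone. Dominance is unaffected by adding a matrix whose entries depend on only one of the two indices.

If $m^1,\dots,m^n$ are distinct, then $\big(\int K(\cdot,m^l)\,dm^k\big)_{l,k}$ is dominant, with $c_l=-\frac12\|m^l\|_\kappa^2$.

**Lemma 3.2.** *Let $f^k_t$ be functions and $m^k_t$ probability densities, smooth in $(t,x)$ for $t$ in a compact interval. Suppose that $\big(\int f^l_t\,dm^k_t\big)_{l,k}$ is dominant for every $t$. Then there is a smooth $F$ with a convex potential such that $F(t,\cdot,m^k_t)=f^k_t$ for all $k,t$.*

*Proof.* A partition of unity gives smooth $c_k(t)$ for which (3.3) holds with a uniform gap $\gamma>0$. Let $\Theta$ be the convolution of $\max:\mathbb R^n\to\mathbb R$ with a smooth probability density supported in $[-\gamma/4,\gamma/4]^n$. The function

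$$\mu\longmapsto\Theta\Big(\Big(\int f^l_t\,d\mu+c_l(t)\Big)_{l\le n}\Big)$$

is smooth and convex, with derivative $F=\sum_l(\partial_l\Theta)f^l_t$. At $\mu=m^k_t$ we have $\partial_l\Theta=\mathbf 1_{\{l=k\}}$. ∎

### 3.3. Short equilibrium arcs

Fix arbitrary smooth costs $F_0(t,x,\mu)$ and $G_0(x,\mu)$. An *arc* is a solution of (3.2) on an interval $[s,s+\Delta]\subset[0,T]$, with running cost $F_0+K$ and some smooth terminal cost.

**Lemma 3.3.** *For every $\rho\in\mathcal P$ and every smooth terminal cost, there is an arc with $m_s=\rho$. It is smooth, with positive density, on $(s,s+\Delta]$. Moreover, the following hold as $\Delta\to0$, uniformly in $s$.*

*(a) For $\rho'\in\mathcal P$ and the terminal cost $\Delta^{-3/2}\big(K(x,\mu)-K(x,\rho')\big)$,*
$$m_{s+\Delta}\to\rho',\qquad \sup_tW_2(m_t,\rho)\le W_2(\rho,\rho')+o(1).$$

*(b) For the terminal cost $G_0$, we have $\sup_tW_2(m_t,\rho)\to0$.*

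*Proof.* Consider the compact convex set of curves starting at $\rho$ and satisfying $W_2^2(m_t,m_{t'})\le C_0|t-t'|$. For each such curve, the Hamilton–Jacobi equation has coefficients smooth in $x$ and Hölder in $t$. It has a unique classical solution, with estimates uniform over the set [15, Chapter V]. This solution is the value of the control problem discounted at rate $q$.

Comparison with the zero control bounds the optimal energy $\mathcal E=\mathbb E\int|\alpha_t|^2dt$ independently of $C_0$. The laws $\hat m$ of the optimal state satisfy

$$W_2(\hat m_t,\hat m_{t'})\le(\sqrt{\mathcal E}+C)|t-t'|^{1/2}.\tag{3.4}$$

For large $C_0$, the map $m\mapsto\hat m$ therefore preserves the set. It is continuous, by the uniform estimates and uniqueness. Schauder's theorem gives an arc.

For $t>s$, linear parabolic theory shows that $m$ has a positive density, and that $m$ and $u$ are $C^1$ in time with values in $C^\infty(\mathbb T^d)$. Smoothness in time follows by induction from the equations and (N2).

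Statement (b) follows from (3.4), since $\mathcal E\le C$ in that case.

For (a), couple $X_s\sim\rho$ optimally with $Y\sim\rho'$. Compare the arc with the constant control that would carry $X_s$ to $Y$ along a shortest segment in time $\Delta$. Its energy is $W_2^2(\rho,\rho')/\Delta$, and its terminal law $\rho''$ satisfies $W_2(\rho'',\rho')\le C\sqrt\Delta$. Optimality gives

$$e^{-q\Delta}\Big(\tfrac12\mathcal E+\Delta^{-3/2}\langle m_{s+\Delta}-\rho',\,m_{s+\Delta}-\rho''\rangle_\kappa\Big)\le\frac{W_2^2(\rho,\rho')}{2\Delta}+C\Delta.$$

The inner product is at least $\frac12\|m_{s+\Delta}-\rho'\|_\kappa^2-C\Delta$. Hence

$$\Delta\mathcal E+\Delta^{-1/2}\|m_{s+\Delta}-\rho'\|_\kappa^2\le W_2^2(\rho,\rho')+C\sqrt\Delta.$$

Together with (3.4), this proves (a). ∎

### 3.4. Corrugation

A tuple $(\nu^1,\dots,\nu^n)\in\mathcal P^n$ is *separated* if the functions $a(\cdot,\nu^k)$ are pairwise distinct.

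A *probe* is a finite collection of smooth functions $\zeta_r$ with disjoint supports, together with vectors $\eta_r\in\mathbb Z^d\setminus\{0\}$. Put $e_r=\eta_r/|\eta_r|$, and define the *gain matrix* of $\rho\in\mathcal P^n$ by

$$B_{lk}(\rho)=-\sum_r\int\zeta_r(x)^2\,\frac{e_r\cdot a(x,\rho^l)e_r}{e_r\cdot a(x,\rho^k)e_r}\,\rho^k(dx).$$

This matrix is continuous in $\rho$. If it is dominant, the $\rho^k$ are distinct, since $\rho^k=\rho^l$ would give $c_k>c_l>c_k$ in (3.3).

**Lemma 3.4.** *Arbitrarily close to any separated tuple $\nu$, there is a tuple $\hat\nu$ whose gain matrix is dominant for some probe.*

*Proof.* For each pair of indices, choose a point $y_r$ and an integer direction $\eta_r$ at which the two quadratic forms differ. This is an open condition on the point. We may therefore take $y_1,\dots,y_R$ distinct and outside the atoms of all the $\nu^k$. Set

$$\hat\nu^k=(1-p)\nu^k+\frac pR\sum_r\delta_{y_r},\qquad v^k_r=e_r\cdot a(y_r,\hat\nu^k)e_r.$$

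For small $p>0$, the vectors $(v^k_r)_r$ remain pairwise distinct.

Take $0\le\zeta_r\le1$ with $\zeta_r(y_r)=1$, and shrink the support of $\zeta_r$ to $y_r$. Then

$$B_{lk}(\hat\nu)\longrightarrow-\frac pR\sum_r\frac{v^l_r}{v^k_r}.$$

With $c_l=\frac pR\sum_r\log v^l_r$, the gap in (3.3) for the limit matrix is

$$\frac pR\sum_r\Big(\frac{v^l_r}{v^k_r}-1-\log\frac{v^l_r}{v^k_r}\Big)>0.$$

The conclusion follows because dominance is open. ∎

**Proposition 3.5.** *Let $m^1,\dots,m^n$ be smooth curves of positive probability densities on a compact interval. Fix a probe and a smooth function $\lambda(t)$. For large integers $N$, there are smooth curves of positive probability densities $\tilde m^k$, equal to $m^k$ wherever $\lambda=0$, with the following properties.*

*As $N\to\infty$, uniformly in $t$, we have $\tilde m^k\to m^k$ in $L^\infty$, $u[\tilde m^k]\to u[m^k]$ in $L^2$, and*

$$\int f[\tilde m^l]\,d\tilde m^k\longrightarrow\int f[m^l]\,dm^k+\frac{\lambda^2}2B_{lk}(m_t)+\frac{\lambda^2}4\sum_r\int\zeta_r^2\,dm^k.\tag{3.5}$$

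*Proof. Step 1: The perturbation.* Write $a^k=a(\cdot,m^k_t)$, $v^k_r=e_r\cdot a^ke_r$, $u^k=u[m^k]$ and $\theta_r=N\eta_r\cdot x$. Define

$$w_r=\frac{\lambda\zeta_r}{N|\eta_r|}\sin\theta_r,\qquad w=\sum_rw_r,\qquad \tilde m^k=m^k-2m^k\sum_r\frac{w_r}{v^k_r}+\gamma^k(t),\tag{3.6}$$

where $\gamma^k$ restores unit mass.

In this proof, $O(N^{-1})$ denotes a function bounded by $C/N$ together with its first time derivative. We have $\tilde m^k=m^k+O(N^{-1})$, so $\tilde m^k$ is bounded below by a positive constant for large $N$. By (N2), replacing $m^k$ with $\tilde m^k$ changes $a$, $\nabla_xa$ and $b$ by $O(N^{-1})$. Also,

$$\begin{aligned}\nabla w&=\lambda\sum_r\zeta_r\cos\theta_r\,e_r+O(N^{-1}),\\ \nabla\tilde m^k&=\nabla m^k-2\lambda m^k\sum_r\frac{\zeta_r\cos\theta_r}{v^k_r}\,e_r+O(N^{-1}).\end{aligned}\tag{3.7}$$

*Step 2: The value functions.* From (3.7),

$$\mathcal J[\tilde m^k,u^k+w]=\mathcal J[m^k,u^k]+\sum_rV^k_r\cos\theta_r+O(N^{-1}),$$

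where

$$V^k_r=\lambda\zeta_rm^k\Big(e_r-\frac{a^ke_r}{v^k_r}\Big).$$

The field $V^k_r$ is orthogonal to $\eta_r$. Therefore $\operatorname{div}(V^k_r\cos\theta_r)=(\operatorname{div}V^k_r)\cos\theta_r$, whose $H^{-1}$ norm is at most $C/N$. The same holds for its time derivative. Thus the residual

$$S^k=\partial_t\tilde m^k-\operatorname{div}\mathcal J[\tilde m^k,u^k+w]$$

satisfies $\|S^k\|_{H^{-1}}+\|\partial_tS^k\|_{H^{-1}}\le C/N$.

The remainder $z^k=u[\tilde m^k]-u^k-w$ has mean $O(N^{-1})$ and solves

$$\operatorname{div}(\tilde m^k\nabla z^k)=S^k,\qquad \operatorname{div}(\tilde m^k\nabla\partial_tz^k)=\partial_tS^k-\operatorname{div}(\partial_t\tilde m^k\,\nabla z^k).$$

The energy estimate gives

$$\|z^k\|_{H^1}+\|\partial_tz^k\|_{H^1}\le C/N.\tag{3.8}$$

*Step 3: The costs.* Put $\tilde u^l=u[\tilde m^l]$, and let $\tilde a^l,\tilde b^l$ be the coefficients evaluated at $\tilde m^l$. Integration by parts gives

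$$\begin{aligned}\int f[\tilde m^l]\,d\tilde m^k={}&\int\Big(-\partial_t\tilde u^l+q\tilde u^l-\tilde b^l\cdot\nabla\tilde u^l+\tfrac12|\nabla\tilde u^l|^2\Big)\tilde m^k\,dx\\&+\tfrac12\int\operatorname{div}(\tilde a^l\tilde m^k)\cdot\nabla\tilde u^l\,dx.\end{aligned}$$

Insert (3.7) and (3.8). The terms without oscillation converge to $\int f[m^l]\,dm^k$, and those linear in $\cos\theta_r$ tend to zero. Since the supports of the $\zeta_r$ are disjoint, the remaining terms are

$$\lambda^2\sum_r\int\zeta_r^2\cos^2\theta_r\,\Big(\frac12-\frac{v^l_r}{v^k_r}\Big)m^k\,dx.$$

As $\cos^2\theta_r$ converges weakly to $\frac12$, we obtain (3.5). All amplitudes are smooth in $(t,x)$, so the limits are uniform in $t$. ∎

### 3.5. The main theorem

Say that $a$ is *nowhere locally constant* if $\mu\mapsto a(\cdot,\mu)$ is not constant on any nonempty open subset of $\mathcal P$. It then takes infinitely many values on every ball, since balls are connected. Separated tuples are consequently dense in $\mathcal P^n$.

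This property holds whenever $a$ depends on $\mu$ and is real analytic along segments of $\mathcal P$. An example is $a(x,\mu)=\int A(x,y)\,\mu(dy)$ with $A$ not constant in $y$.

**Theorem 3.6.** *Assume Hypothesis 2.2 and (3.1). Fix $T>0$, $m_0\in\mathcal P$, smooth costs $F_0,G_0$, and $t_*\in[0,T)$. Let $\nu^1,\dots,\nu^n:[t_*,T]\to\mathcal P$ be continuous, with $n\ge2$, and with $\nu^k_0=m_0$ if $t_*=0$. Suppose that each tuple $\nu_t$ is a limit of separated tuples. This last condition is automatic if $a$ is nowhere locally constant.*

*Then for every $\varepsilon>0$ there is a smooth $F_1$ with a convex potential such that the game with costs*

$$F=(F_0+F_1)\mathbf 1_{\{i=i_0\}},\qquad G=G_0\mathbf 1_{\{i=i_0\}}$$

*has $n$ distinct equilibria $\mu^1,\dots,\mu^n$ satisfying*

$$W_2(\mu^k_t,\nu^k_t)\le\varepsilon\qquad\text{for all }t\in[t_*,T]\text{ before the first switch.}$$

*In particular, the game is monotone whenever $F_0$ and $G_0$ are.*

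*Proof.* We measure distances between tuples coordinatewise and put $\delta=\varepsilon/7$.

*Step 1: Resting places.* Choose $0=\tau_0<\tau_1<\dots<\tau_J=T$, with $\tau_1>t_*$, such that $\nu$ varies by at most $\delta$ on each $[\tau_{j-1},\tau_j]\cap[t_*,T]$.

For $1\le j\le J$, Lemma 3.4 gives a tuple $\hat\nu_j$ within $\delta$ of $\nu_{\tau_j}$, and a probe. The corresponding gain matrix is dominant on a product $\mathcal O_j$ of open balls centered at $\hat\nu_j$, of radius at most $\delta$. Put $\hat\nu_0=(m_0,\dots,m_0)$.

*Step 2: Arcs.* Take $\Delta$ smaller than half of every $\tau_j-\tau_{j-1}$, and smaller than $t_*$ if $t_*>0$.

For $0\le j<J$, apply Lemma 3.3(a) in each coordinate on $[\tau_j,\tau_j+\Delta]$, starting from $\hat\nu_j$ with target $\hat\nu_{j+1}$. Call the result the $j$-th tuple of arcs. The $J$-th tuple is given by Lemma 3.3(b) on $[T-\Delta,T]$, starting from $\hat\nu_J$.

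Fix $\Delta$ so small that the following hold.

- For $j<J$, the $j$-th tuple ends in $\mathcal O_{j+1}$.
- Each tuple stays within $4\delta$ of its starting point, except possibly the one with $j=0$ when $t_*>0$.

The second requirement can be met because the relevant consecutive $\hat\nu_j$ are at most $3\delta$ apart.

*Step 3: Joining the arcs.* Fix $1\le j\le J$. Let $t^-$ be the final time of tuple $j-1$, and $t^+$ the initial time of tuple $j$. Choose $0<h<\Delta/4$ so that these tuples lie in $\mathcal O_j$ on $[t^--2h,t^-]$ and $[t^+,t^++2h]$, respectively. The windows $\mathcal W_j=[t^--2h,t^++2h]$ are disjoint.

The set $\mathcal O_j$ is convex. Use a partition of unity in time to combine the incoming arcs, their endpoint, and the outgoing arcs. This gives smooth curves of positive densities $m=(m^1,\dots,m^n)$ in $\mathcal O_j$ on $\mathcal W_j$, equal to the arcs outside $[t^--h,t^++h]$.

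The joined curves are within $6\delta$ of $\nu$ on $[t_*,T]$.

*Step 4: Dominance.* On $\mathcal W_j$, set

$$M_{lk}(t)=\int\big(f[m^l]-F_0(t,\cdot,m^l_t)\big)\,dm^k_t.$$

Outside $[t^--h,t^++h]$, the integrand is $K(\cdot,m^l_t)$ up to a constant. The $m^k_t$ are distinct because $m_t\in\mathcal O_j$. Hence $M$ is dominant there.

Let $\chi$ be a smooth cutoff, equal to one on $[t^--h,t^++h]$ and supported in the interior of $\mathcal W_j$. For large $\Lambda$, the matrix

$$M(t)+\tfrac12\Lambda^2\chi(t)^2B(m_t)$$

is dominant on all of $\mathcal W_j$. On the middle interval this follows from openness and compactness, since $B(m_t)$ is dominant. Elsewhere it follows from the cone property.

Fix this $\Lambda$ and apply Proposition 3.5 with $\lambda=\Lambda\chi$. The last term of (3.5) depends only on $k$. For large $N$, the matrix

$$\Big(\int\big(f[\tilde m^l]-F_0(t,\cdot,\tilde m^l_t)\big)\,d\tilde m^k_t\Big)_{l,k}$$

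is therefore dominant throughout $\mathcal W_j$, and $\tilde m$ is within $\delta$ of $m$.

*Step 5: The game.* Lemma 3.2 gives a smooth $\tilde F$ with a convex potential such that

$$\tilde F(t,\cdot,\tilde m^k_t)=f[\tilde m^k]-F_0(t,\cdot,\tilde m^k_t)\qquad\text{on }\mathcal W_j.$$

Let $0\le\vartheta\le1$ be a smooth cutoff, supported in the interior of $\mathcal W_j$ and equal to one on the support of $\chi$. Define $F_1=(1-\vartheta)K+\vartheta\tilde F$ on each window, and $F_1=K$ elsewhere. Then $F_1$ is smooth and has a convex potential.

Where $\vartheta<1$, the curves are the original arcs, on which $\tilde F\equiv K$. Extend $\tilde m^k$ by the arcs outside the windows, and normalize their value functions to have zero mean. We obtain $n$ solutions of (3.2) on $[0,T]$, starting from $m_0$, with costs $F_0+F_1$ and $G_0$.

These solutions are within $7\delta=\varepsilon$ of the prescribed curves. They are distinct on the windows, by dominance. Lemma 3.1 turns them into equilibria, which are distinct because the chain has positive probability of not switching. ∎

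**Corollary 3.7.** *Assume Hypothesis 2.2, let $b$ be independent of $\mu$, and fix $T>0$ and $m_0\in\mathcal P$. The following are equivalent.*

*(i) For every generator, every initial regime and all smooth monotone costs, there is at most one equilibrium.*

*(ii) In every regime, $a(x,\mu,i)$ is independent of $\mu$.*

*If (ii) fails, then for every $n$ some such game has at least $n$ equilibria.*

*Proof.* Proposition 2.3 shows that (ii) implies (i).

Suppose that $a(\cdot,\mu,i)$ depends on $\mu$. Since $\mathcal P$ is connected, it takes infinitely many values, so separated $n$-tuples exist. Apply Theorem 3.6 with $Q=0$, $i_0=i$, $F_0=G_0=0$, $t_*=T/2$, and constant curves forming a separated tuple. ∎

## 4. Recurrent Regimes

We now drop (3.1) for models in which the regime scales a scalar volatility.

**Theorem 4.1.** *Let $b=0$ and $a(x,\mu,i)=s_iA(\mu)\,\mathrm{Id}$, where $s_i>0$ and $A$ is smooth and positive. Let $m_0=1$ be the uniform law, and assume that $\frac{\delta A}{\delta\mu}(m_0,\cdot)$ is not constant. For every generator and every $T>0$, there are smooth costs $F,G$ with convex potentials for which the game has two distinct equilibria from every initial regime.*

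For example, one may take $A(\mu)=1+\epsilon\int\cos x_1\,\mu(dx)$ with any $0<\epsilon<1$.

*Proof. Step 1: Deterministic equilibria.* Given a smooth curve $m$ of positive densities, let $S$ solve $\partial_tm=\operatorname{div}(m\nabla S)$. Define

$$u_i=S-\tfrac12s_iA(m_t)\log m,$$

$$f_i[m]=-\partial_tu_i-\tfrac12s_iA(m_t)\Delta u_i+\tfrac12|\nabla u_i|^2-\sum_jq_{ij}u_j.$$

The curve $m$ solves the Fokker–Planck equation with drift $-\nabla u_i$ in every regime. The feedback $-\nabla u_{I_t}$ therefore generates $m$ along every path of the chain. By Itô's formula for $u_{I_t}(t,X_t)$, the curve is an equilibrium provided that

$$F(t,\cdot,m_t,i)\equiv f_i[m],\qquad G(\cdot,m_T,i)\equiv u_i(T).\tag{4.1}$$

*Step 2: Initial separation.* Choose a smooth function $\nu$ of zero mean, vanishing on some ball, with $\int\frac{\delta A}{\delta\mu}(m_0,\cdot)\,\nu\,dx\ne0$. A difference of two small bumps will do. Solve $\Delta\psi=\nu$. For a constant $L$, put

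$$S_t=\psi+\tfrac t2|\nabla\psi|^2+Lt^2\psi,\qquad \partial_t\rho=\operatorname{div}(\rho\nabla S),\qquad\rho_0=1.$$

Then $\rho_t=1+t\nu+O(t^2)$. At $t=0$ we have $u_i=\psi$ and $\partial_tu_i=\frac12|\nabla\psi|^2-\frac12s_iA(m_0)\nu$. Hence $f_i[\rho]$ vanishes at $t=0$.

The constant $L$ first affects $\rho$ at order $t^3$. Thus $\partial_tf_i[\rho]=-2L\psi+h_i$ at $t=0$, with $h_i$ independent of $L$, and

$$\int f_i[\rho]\,(\rho_t-1)\,dx=t^2\Big(2L\int|\nabla\psi|^2dx+\int h_i\nu\,dx\Big)+O(t^3).\tag{4.2}$$

Fix $L$ so that the bracket is positive for every $i$.

Take a probe with one nonzero function $\zeta$, supported in the ball where $\nu=0$. Its gain matrix is the same in all regimes. Write $A_1=A(m_0)$ and $A_2=A(\rho_t)$. At the pair $(1,\rho_t)$,

$$B_{11}+B_{22}-B_{12}-B_{21}=\int\zeta^2\Big[\frac{(A_2-A_1)^2}{A_1A_2}+\Big(\frac{A_1}{A_2}-1\Big)(\rho_t-1)\Big]dx=ct^2+O(t^3),\tag{4.3}$$

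with $c>0$. Fix $t_0<T/4$ so small that (4.2) and (4.3) are positive on $(0,4t_0]$.

*Step 3: The two curves.* Choose a smooth $\tau:[0,T]\to[0,4t_0]$ such that $\tau(t)=t$ on $[0,2t_0]$, $\tau\ge t_0$ afterwards, $\tau(T)=t_0$ and $\tau'(T)=-1$. Set $m^1_t=1$ and $m^2_t=\rho_{\tau(t)}$.

For the first curve, $u^1_i=f_i[m^1]=0$. For the second, $u^2_i(T)=-\psi+O(t_0)$. If $t_0$ was chosen small enough,

$$\int\big(u^2_i-u^1_i\big)(T)\,d(m^2_T-m^1_T)=t_0\int|\nabla\psi|^2dx+O(t_0^2)>0.\tag{4.4}$$

Let $\chi$ be smooth, equal to zero on $[0,t_0]$ and to one on $[2t_0,T]$. Apply Proposition 3.5 in regime $i$ with $q=0$ and $\lambda=s_i\Lambda\chi$. By (3.6), the resulting densities $\tilde m^1,\tilde m^2$ do not depend on $i$. The additional term $\sum_jq_{ij}u_j$ changes by $o(1)$ in $L^2$.

Put

$$\phi_i=f_i[\tilde m^2]-f_i[\tilde m^1],\qquad\Gamma_i(t)=\int\phi_i\,d(\tilde m^2_t-\tilde m^1_t).$$

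Choose first $\Lambda$ and then $N$ large. By (3.5), (4.2) and (4.3), we have $\Gamma_i>0$ on $(0,T]$ for all $i$. Inequality (4.4) also persists.

*Step 4: The costs.* Define

$$F(t,x,\mu,i)=f_i[\tilde m^1](t,x)+\frac{\phi_i(t,x)}{\Gamma_i(t)}\int\phi_i(t,\cdot)\,d(\mu-\tilde m^1_t).$$

This cost has a convex quadratic potential. It is smooth up to $t=0$, because $\phi_i/t$ and $\Gamma_i/t^2$ are smooth there and the latter is positive. Define $G$ by the same formula from the two terminal values, using (4.4). Both curves then satisfy (4.1). ∎

## 5. Convex Costs

The costs above oscillate in $x$, whereas those of [23] are convex. We now work on $\mathbb R^d$ with one regime and show that convexity does not restore uniqueness. No ellipticity is needed.

Let $\mathcal P_2$ be the probability measures with finite second moment $M_2(\mu)^2$, equipped with $W_2$. A cost $G$ is *displacement monotone* if

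$$\mathbb E\big[\big(\nabla_xG(\xi,\mathcal L(\xi))-\nabla_xG(\xi',\mathcal L(\xi'))\big)\cdot(\xi-\xi')\big]\ge0$$

for all square integrable $\xi,\xi'$. A monotone cost that is convex in $x$ has this property, as one sees by adding the two tangent inequalities (compare [3]).

**Theorem 5.1.** *Let $\sigma:\mathbb R^d\times\mathcal P_2\to\mathbb R^{d\times d}$ be Lipschitz, and suppose that $a=\sigma\sigma^\top$ depends on $\mu$. There are a horizon $T$, a finitely supported initial law, a smooth function $\gamma>0$ and a cost $G$ such that the game*

$$dX_t=\alpha_t\,dt+\sigma(X_t,\mu_t)\,dW_t,\qquad J^\mu(\alpha)=\mathbb E\Big[\int_0^T\frac{|\alpha_t|^2}{2\gamma(t)}dt+G(X_T,\mu_T)\Big]$$

*has two equilibria. The cost $G$ is convex in $x$, monotone and displacement monotone, and $\nabla_xG$ is bounded and Lipschitz in $(x,\mu)$.*

We use the following case of Lacker's existence theorem [14, Theorem 2.1]. Suppose that the action set is compact and convex, the drift is bounded and affine in the action, and the running cost is continuous and convex in the action. Suppose that drift and running cost depend only on time and action, the terminal cost is a Lipschitz function of $x$, and the initial law has compact support. Let the volatility be measurable in $t$, continuous in $(x,\mu)$, uniformly Lipschitz in $x$, and of linear growth in $|x|+M_2(\mu)$. Then an equilibrium exists.

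*Proof.* We find a function $\varphi$ whose equilibrium average increases when it is added to the terminal cost. A price that increases with this average then supports two equilibria.

*Step 1: Two configurations.* There are configurations $y^0,y^1\in(\mathbb R^d)^n$, with empirical measures $\nu^0,\nu^1$, that have these properties.

- They have the same first point $y_1$, and $a(y_1,\nu^0)\ne a(y_1,\nu^1)$.
- In each configuration, the distance between any two points exceeds $4\max_k|y^1_k-y^0_k|$.

Suppose otherwise. For fixed $y_1$, the locally Lipschitz function $(y_2,\dots,y_n)\mapsto a(y_1,\frac1n\sum_k\delta_{y_k})$ would then have zero gradient almost everywhere. It would equal $a(y_1,\delta_{y_1})$ identically. These empirical measures are dense in $\mathcal P_2$ as $n$ varies, so $a$ would not depend on $\mu$.

Let $Z$ be a standard Gaussian vector. For a suitable norm of the form $\|y\|=|\eta\cdot y|+\epsilon|y|$, the numbers $c_\pi=\mathbb E\|\sigma(y_1,\nu^\pi)Z\|$, $\pi=0,1$, differ. Label the configurations so that $c_1>c_0$.

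*Step 2: Two terminal costs.* Let $h>0$ be small and put $\tau=h^{-3/4}$. Below, $C$ is independent of $h$. Define

$$\ell_k(y)=y^0_k\cdot y-\tfrac12|y^0_k|^2,\qquad p_1(y)=\|y-y_1\|,\qquad p_k(y)=-\frac{(y^1_k-y^0_k)\cdot(y-y^0_k)}\tau\quad(k\ge2),$$

$$\omega=\max_k\ell_k,\qquad\tilde\omega=\max_k(\ell_k+p_k),\qquad\varphi=\tilde\omega-\omega,\qquad g^\pi=2\omega+\pi\varphi.$$

For $\pi\in[0,1]$, the function $g^\pi$ is convex and $C$-Lipschitz.

Multiply the norm by a small constant. For small $h$, we then have $\omega=\ell_k$ and $\varphi=p_k$ on fixed balls around $y^0_k$ and $y^1_k$. Consequently, for $\pi\in\{0,1\}$, the function $r^\pi_k=g^\pi-2\ell_k-\pi p_k$ satisfies

$$0\le\omega-\ell_k\le r^\pi_k\le C|\cdot-y^\pi_k|^4.\tag{5.1}$$

In the games we use the mollifications $\bar g^\pi$ and $\bar\varphi$ at scale $h^2$. These differ from $g^\pi$ and $\varphi$ by $O(h^2)$ uniformly, and $\bar g^\pi$ remains convex.

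*Step 3: Equilibria at a fixed price.* Let the initial law be uniform on the points $z_k=(1+2\tau)y^0_k$. For $\delta\le h$ to be chosen, put $T=\delta+h$. Take a smooth $\gamma>0$ with

$$\int_0^\delta\gamma\,dt=\tau,\qquad\int_\delta^T\gamma\,dt\le h^4.$$

Write $\alpha=\gamma\beta$, so that the running cost is $\frac12\gamma|\beta|^2$.

We may restrict to $|\beta|\le R$, for a large $R$ independent of $h$. Indeed, let $\beta'$ be the projection of $\beta$ on that ball. Replacing $\beta$ by $\beta'$ saves at least $R\,\mathbb E\int\gamma|\beta-\beta'|\,dt$ in running cost. It changes $X_T$ in $L^1$ by at most $C\,\mathbb E\int\gamma|\beta-\beta'|\,dt$.

Fix $M>\max_\pi M_2(\nu^\pi)$, and let $\Pi\mu$ be the image of $\mu$ under $x\mapsto\min(1,M/M_2(\mu))\,x$. For $t\ge\delta$, temporarily replace $\sigma(x,\mu)$ by $\sigma(x,\Pi\mu)$. Lacker's theorem gives an equilibrium $\mu^\pi$ for the terminal cost $\bar g^\pi$, for $\pi=0,1$.

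On $[0,\delta]$, Gronwall's lemma bounds the moments of these flows, and of all states controlled against them, independently of $\delta$. Choose $\delta$ so small that $\int_0^\delta\sigma\,dW$ has $L^4$ norm at most $h$ for every starting point and every control with $|\beta|\le R$.

Fix $\pi$ and condition on $X_0=z_k$. Put

$$y=y^\pi_k,\qquad Y=z_k+\int_0^\delta\gamma\beta\,dt,\qquad Z_y=\int_\delta^T\sigma(y,\Pi\mu^\pi_t)\,dW_t.$$

The vector $Z_y$ is centered Gaussian and independent of $Y$. The usual estimates for Lipschitz equations, applied conditionally at time $\delta$, give

$$\begin{aligned}\mathbb E|X_T-Y-Z_y|&\le C\big(\sqrt h\,\mathbb E|Y-y|+h\big),\\ \sup_{\delta\le t\le T}\|X_t-y\|_{L^p}&\le C\big(\|Y-y\|_{L^p}+\sqrt h\big),\qquad p=2,4.\end{aligned}\tag{5.2}$$

*Step 4: Location of the players.* The running cost is at least $|Y-z_k|^2/(2\tau)$, and $\mathbb EX_T=\mathbb EY+O(h^4)$. Combine this with the affine terms of $g^\pi$ and complete the square. Up to a constant independent of the control and an error $O(h^2)$, the cost is at least

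$$\mathbb E\Big[\frac{|Y-y|^2}{2\tau}+r^\pi_k(X_T)+\pi\mathbf 1_{\{k=1\}}\,p_1(X_T)\Big].\tag{5.3}$$

Equality holds, with the same error, for $\beta=\tau^{-1}(y-z_k)\mathbf 1_{[0,\delta]}$. This control is admissible for large $R$ and has $Y=y$. By (5.1) and (5.2), it satisfies $\mathbb Er^\pi_k(X_T)\le Ch^2$. The equilibrium control is optimal from each starting point, so we may compare the two.

If $(k,\pi)\ne(1,1)$, the comparison gives

$$\mathbb E|Y-y|^2\le Ch^{5/4},\qquad\mathbb E(\omega-\ell_k)(X_T)\le Ch^2.\tag{5.4}$$

If $(k,\pi)=(1,1)$, it bounds (5.3) by $\mathbb E\|Z_y\|+Ch$. By independence, symmetry and convexity, $\mathbb E\|Y-y+Z_y\|$ is at least both $\mathbb E\|Y-y\|$ and $\mathbb E\|Z_y\|$. Hence (5.2) yields

$$\mathbb Ep_1(X_T)\ge(1-C\sqrt h)\,\mathbb E\|Y-y+Z_y\|-Ch\ge\mathbb E\|Z_y\|-Ch.\tag{5.5}$$

In this case, therefore,

$$\mathbb E|Y-y|^2\le Ch^{1/4},\qquad\mathbb E(\omega-\ell_1)(X_T)\le Ch.\tag{5.6}$$

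It follows that $\sup_{\delta\le t\le T}W_2(\mu^\pi_t,\nu^\pi)\to0$ as $h\to0$. For small $h$ the truncation $\Pi$ is inactive, so $\mu^\pi$ is an equilibrium for the original volatility. Moreover,

$$\mathbb E\|Z_{y_1}\|=\sqrt h\,(c_\pi+o(1)).$$

*Step 5: The price rule.* For $\pi=1$, use $\varphi\ge p_k-(\omega-\ell_k)$. By (5.4)–(5.6), $\mathbb E\varphi(X_T)$ is at least $c_1\sqrt h-o(\sqrt h)$ when $k=1$, and at least $-Ch^{3/4}$ when $k\ge2$.

For $\pi=0$, estimates (5.2) and (5.4) give $X_T=y+Z_y+o(\sqrt h)$ in $L^1$. The function $\varphi$ is $C$-Lipschitz and equals $p_k$ near $y$. Thus $\mathbb E\varphi(X_T)$ equals $c_0\sqrt h+o(\sqrt h)$ when $k=1$, and $o(\sqrt h)$ otherwise.

Averaging over $k$, we obtain for small $h$

$$\int\bar\varphi\,d\mu^1_T-\int\bar\varphi\,d\mu^0_T\ge\frac{c_1-c_0}n\sqrt h-o(\sqrt h)>0.$$

Choose a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ with $\chi\big(\int\bar\varphi\,d\mu^\pi_T\big)=\pi$ for $\pi=0,1$. Set

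$$G(x,\mu)=\bar g^0(x)+\chi\Big(\int\bar\varphi\,d\mu\Big)\bar\varphi(x).$$

Then $G(\cdot,\mu^\pi_T)=\bar g^\pi$, so both flows are equilibria. The cost is monotone because $\chi$ is nondecreasing. It is convex in $x$ because $0\le\chi\le1$, and hence it is displacement monotone. Its gradient is bounded and Lipschitz, since $\bar g^0$ and $\bar\varphi$ have bounded first and second derivatives. ∎

## 6. Conclusion

For smooth nondegenerate models on the torus with law-independent drift, monotonicity of the costs guarantees uniqueness for all chains exactly when the diffusion matrix ignores the population. If that matrix is nowhere locally constant in the law and the initial regime is not re-entered, equilibria of one monotone game can approximate any finite collection of continuous evolutions until the first switch. Theorems 4.1 and 5.1 show, in their respective settings, that neither recurrent switching nor convexity removes the non-uniqueness. A well-posedness theory for the models of [23] therefore needs assumptions beyond monotonicity of the costs.

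Two questions are not settled here. We have not proved the approximation theorem for recurrent chains with costs that depend only on the current regime. Nor have we determined which of the equilibria, if any, are limits of exact $N$-player Nash equilibria.
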